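\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{condition}{Condition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}[section]

\newcommand{\bm}{\boldsymbol}
\newcommand{\W}{\bm{W}}
\newcommand{\hW}{\widehat{\bm{W}}}
\newcommand{\De}{\bm{\Delta}}
\newcommand{\Sig}{\bm{\Sigma}_{\bm{e}}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\textup{F}}
\newcommand{\op}{\textup{op}}
\DeclareMathOperator{\tr}{tr}

\title{Sharp Sample Complexity of Compact Autoregressive Networks with Long Lags}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

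\begin{abstract}
A linear autoregressive network with $N$ sequences, $P$ lags and Tucker ranks $(r_1,r_2,r_3)$ has $d=r_1r_2r_3+Nr_1+Nr_2+Pr_3$ weights. Wang et al.\ (2019) state that least squares learns it from $T\gtrsim d$ samples with squared error of order $SKd/T$, where $S$ is a noise-to-excitation ratio and $K$ is a spectral condition number. We give an estimator whose squared error is of order at most $S\log(e+K)\,d/T$ for every $N$, $P$ and $T$. It works under the same conditions and needs no knowledge of the model except the ranks. A minimax lower bound shows that the factor $S\log K$ cannot be reduced. We also show that a change of estimator is necessary, because the original statement is false for long lags. For bounded ranks and $P\le N$, least squares reaches the parametric rate at the threshold $T\asymp NP$, and below it the error can be exponentially large.
\end{abstract}

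\section{Introduction}

Autoregressive networks predict an $N$-dimensional observation $\bm y_t$ from its $P$ predecessors. Even the linear network has $N^2P$ weights, so some compression is needed when many sequences are modeled over a long range. \citet{wang2019} arranged the weights in an $N\times N\times P$ tensor of low Tucker ranks, which leaves
\[
d=r_1r_2r_3+Nr_1+Nr_2+Pr_3
\]
parameters. Their main theorem states that rank-constrained least squares has error of order $\cM\sqrt{d/T}$ once $T\gtrsim d$. The constant factorizes as $\cM^2=SK$ (Definition~\ref{def:dep}), and $K$ diverges as the process approaches a unit root. This leaves two questions. What is the correct cost of dependence? And can the sample size really be additive in $N$ and $P$?

Several later papers study this model and its relatives. \citet{wang2022} proved asymptotic normality for fixed $N$ and $P$, and non-asymptotic bounds for sparse factor matrices. \citet{huang2023} handled long lags through weak group sparsity of the lag matrices. \citet{yuan2026} analyzed a bilinear Tucker model with sub-exponential noise, under a sample size condition that is cubic in the number of parameters.

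Another line of work weakens the dependence on stability, beginning with \citet{simchowitz2018} for one lag. The result closest to ours is due to \citet{yuksel2025}. They constrain the operator norm of the prediction map by a known bound $D$. For isotropic noise and lag matrices of rank $r$, they obtain a squared error of order $D^2NPr/(T-P)$ times a polylogarithmic function of the dimensions, the sample size and a condition number. They can drop the constraint under an additional sample size condition. Unlike us, they allow sub-Gaussian noise and non-stationary systems. We borrow their constraint. Their results do not determine whether the constraint or the logarithms are needed.

This paper makes three contributions.

1. We construct an estimator that replaces $SK$ by $S\log(e+K)$, with no sample size condition and no logarithm of $N$, $P$ or $T$ (Theorem~\ref{thm:main}). The noise covariance, the operator norm and the stability margin are all unknown to it.

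2. We determine when unconstrained least squares works. It obeys the same improved bound if $T\gtrsim Pd$ (Theorem~\ref{thm:ltr}), and this requirement is sharp for bounded ranks and $P\le N$ (Theorem~\ref{thm:fail}). In particular, Theorem~1 of \citet{wang2019} does not hold as stated.

3. We prove that no estimator can improve the factor $S\log K$ uniformly over dimensions and ranks (Theorem~\ref{thm:minimax}). With long lags and unknown noise covariance, a bound free of the stability margin is therefore impossible at the rate $d/T$.

Section~2 defines the estimator and gives the upper bounds. Section~3 gives the lower bounds, and Section~4 lists what remains open. All proofs are in the Appendix.

\section{Linear Autoregressive Network}

\subsection{Preliminaries and Background}

\subsubsection{Notation}
The Euclidean, Frobenius and operator norms are $\|\cdot\|_2$, $\|\cdot\|_\F$ and $\|\cdot\|_\op$. The letters $C$ and $c$ stand for positive absolute constants that may change between occurrences, and $\lesssim$, $\gtrsim$, $\asymp$ hide such constants. For a function on $[-\pi,\pi]$ we write $\int f=(2\pi)^{-1}\int_{-\pi}^{\pi}f(\omega)\,d\omega$. The lag operator is $L$.

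For $\W=(\bm A_1,\dots,\bm A_P)\in\R^{N\times NP}$, let $\W(z)=\sum_{j=1}^P\bm A_jz^j$. The \emph{gain} of $\W$ is $\|\W\|_\infty=\max_{|z|=1}\|\W(z)\|_\op$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:gain}
\|\W\|_\infty^2\le P\|\W\|_\F^2 .
\end{equation}

\subsubsection{Tucker decomposition}
We identify $\W$ with the tensor whose frontal slices are $\bm A_1,\dots,\bm A_P$. For $1\le r_1,r_2\le N$ and $1\le r_3\le P$, the tensors of Tucker ranks at most $(r_1,r_2,r_3)$ form the closed set
\[
\cT=\{\bm U_1\bm G(\bm U_3\otimes\bm U_2)^\top:\ \bm G\in\R^{r_1\times r_2r_3},\ \bm U_1\in\R^{N\times r_1},\ \bm U_2\in\R^{N\times r_2},\ \bm U_3\in\R^{P\times r_3}\}.
\]
Thus $\cT$ is the image of $\R^d$ under a polynomial map of degree four.

\subsection{Gain-Constrained Training}

We observe $\bm y_{1-P},\dots,\bm y_T$. Put $\bm x_t=(\bm y_{t-1}^\top,\dots,\bm y_{t-P}^\top)^\top$ and
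\[
\cL(\W)=\sum_{t=1}^T\|\bm y_t-\W\bm x_t\|_2^2 .
\]
The low-Tucker-rank (LTR) estimator of \citet{wang2019} minimizes $\cL$ over $\cT$. For $D\in\{1,2,4,\dots\}$, we instead take a minimizer over a compact subset,
\[
\hW_D\in\arg\min\{\cL(\W):\ \W\in\cT,\ \|\W\|_\infty\le D\}.
\]
The level $D$ is selected by the method of \citet{lepski1990}. Fix an integer $k\ge d$, which sets the confidence level; the default is $k=d$. Let $\widehat D$ be the smallest $D\in\{1,2,4,\dots\}$ such that
\begin{equation}\label{eq:lepski}
\|\hW_D-\hW_{D'}\|_\F\le400D'\sqrt{k/T}\quad\text{for all }D'\in\{D,2D,4D,\dots\},
\end{equation}
and let $\widehat D=1$ if there is none. The \emph{gain-constrained Tucker} (GCT) estimator is $\hW_{\textup{GCT}}=\hW_{\widehat D}$. We have not optimized the constant $400$.

\subsection{Sample Complexity Analysis}

The data come from the stationary solution of
\[
\bm y_t=\W_0\bm x_t+\bm e_t,\qquad\W_0\in\cT .
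\]
Let $\cA(z)=\bm I_N-\W_0(z)$. Our two conditions are those of \citet{wang2019}.

\begin{condition}\label{c1}
$\det\cA(z)\ne0$ whenever $|z|\le1$.
\end{condition}

\begin{condition}\label{c2}
The $\bm e_t$ are independent $N(\bm0,\Sig)$ vectors with $\Sig\succ0$, and each $\bm e_t$ is independent of $(\bm y_s)_{s<t}$.
\end{condition}

\begin{definition}\label{def:dep}
As in \citet{basu2015}, let $\mu_{\min}$ and $\mu_{\max}$ be the smallest and largest eigenvalues of $\cA^*(z)\cA(z)$ over $|z|=1$. Set
\[
S=\frac{\lambda_{\max}(\Sig)}{\lambda_{\min}(\Sig)}\,\mu_{\max},\qquad K=\frac{S}{\mu_{\min}},\qquad
\cM_k^2=S\log\Big(e+K\min\Big\{1,\frac{Pk}{T}\Big\}\Big).
\]
\end{definition}

Both $\cA$ and $\cA^{-1}$ average to $\bm I_N$ on the unit circle. Hence $\mu_{\min}\le1\le\mu_{\max}$ and $1\le S\le K$. The constant of \citet{wang2019} is $\cM=\sqrt{SK}$, so $\cM_k\lesssim\cM$ always, and $\cM_k/\cM\to0$ as $K\to\infty$.

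\begin{theorem}\label{thm:main}
Under Conditions~\ref{c1} and~\ref{c2}, for all $N,P,T\ge1$ and every integer $k\ge d$, with probability at least $1-e^{-k}$,
\[
\|\hW_{\textup{GCT}}-\W_0\|_\F\le C\cM_k\sqrt{\frac kT}.
\]
In particular, with $k=d$, a sample of size $T\ge CS\log(e+K)\,d/\epsilon^2$ gives error at most $\epsilon$.
\end{theorem}

The infimum of $\cL$ over $\cT$ need not be attained. We therefore let $\hW_{\textup{LTR}}$ denote any point of $\cT$ whose loss is within $\lambda_{\max}(\Sig)$ of the infimum. This includes every exact minimizer.

\begin{theorem}\label{thm:ltr}
Under Conditions~\ref{c1} and~\ref{c2}, if $k\ge d$ is an integer and $T>10^4Pk$, then with probability at least $1-e^{-k}$,
\[
\|\hW_{\textup{LTR}}-\W_0\|_\F\le C\cM_k\sqrt{\frac kT}.
\]
\end{theorem}

The sample size in Theorem~\ref{thm:ltr} does not depend on $S$ or $K$. In both theorems the logarithm disappears once $T\gtrsim KPk$. The failure probability also has no term $\exp(-C\sqrt T)$, which is present in \citet{wang2019}.

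\begin{remark}
The proofs use only that $\cT$ is a closed image of $\R^d$ under a polynomial map of degree at most four. Both theorems therefore also hold for the bottleneck network $\W=\bm{AB}$ with $r$ hidden units, where $d=r(N+NP)$.
\end{remark}

\section{Limits of Learning Efficiency}

Throughout this section, $s=\min\{r_1,r_2,r_3\}$.

\subsection{Unconstrained Training}

The next theorem concerns well-conditioned models. Its hypotheses imply Condition~\ref{c1} and $\cM\le9/2$.

\begin{theorem}\label{thm:fail}
There are absolute constants $C,c>0$ with the following property. Let Condition~\ref{c2} hold with $\Sig=\bm I_N$, let $r_1\le N/4$, and put
\[
\gamma=\min\Big\{1,\frac{N^2P}{T^2}\Big\},\qquad g=\frac{sT\gamma}{d}.
\]
Suppose that $g\ge C$, and that $\W_0\in\cT$ satisfies $\|\W_0\|_\infty\le1/2$ and $\|\W_0\|_\F^2\le cs\gamma$. Then, with probability at least $1-e^{-d}$, every LTR estimator satisfies
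\[
\|\hW_{\textup{LTR}}-\W_0\|_\F^2\ge P^{-1}\exp(cg).
\]
\end{theorem}

For bounded ranks, $P\le N$ and $T\ge N\sqrt P$, both $g$ and $Pd/T$ are of order $NP/T$. The squared error then exceeds $d/T$ by a factor of order at least $e^{cg}/g$, which diverges when $T/(NP)\to0$. So the sample size in Theorem~\ref{thm:ltr} has the right order. It is also the order needed for unrestricted least squares to have a unique solution.

\begin{remark}
Take ranks $(1,1,1)$, $P=N$ and $T=\lfloor N^{3/2}\rfloor$, and let $\W_0$ have one nonzero entry, equal to a small constant. Theorem~1 of \citet{wang2019} gives the error $O(N^{-1/4})$ for the LTR estimator. Its actual error is at least $\exp(c\sqrt N)$ with probability tending to one, whereas the GCT estimator does attain $O(N^{-1/4})$. The gap in that paper is in the restricted strong convexity lemma, which is stated for $T\gtrsim NP$ but used for $T\gtrsim d$. Its proof applies the spectral density bound for $\bm y_t$ to $\bm x_t$, whose spectral density has a norm $P$ times as large.
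\end{remark}

The mechanism is as follows. Some linear combination of the $N$ observed sequences has almost no energy in a frequency band of width about $N/T$. A series with a spectral gap is highly predictable from a long past \citep{rosenblatt1957}, by a filter with very large gain inside the gap. Such a filter fits the sample better than the true weights do.

\subsection{Arbitrary Estimators}

Consider all models $(\W_0,\Sig)$ that satisfy Conditions~\ref{c1} and~\ref{c2} with $\W_0\in\cT$, $S\le\bar S$ and $K\le\bar K$. Call a number $\psi$ \emph{unavoidable} if, for every estimator $\hW$, one of these models has $\mathbb P(\|\hW-\W_0\|_\F^2\ge\psi)\ge1/8$.

\begin{theorem}\label{thm:minimax}
There are absolute constants $C,c>0$ such that the following hold whenever $P\le T$ and $C\le\bar S\le\bar K$.

(a) If $s\le N/2$, then $c\min\{1,\bar SNs/T\}$ is unavoidable.

(b) Let $n=\lfloor\min\{r_1,r_2\}/2\rfloor\ge1$ and $r_3\ge3$. If
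\[
C\log(\bar ST)\le\log\bar K\le\min\Big\{\frac{nP}{CT},\frac Tn\Big\},
\]
then $c\,\bar S\log(\bar K)\,n^2/T$ is unavoidable.
\end{theorem}

Part (a) shows that Theorem~\ref{thm:main} is rate optimal when $d\asymp Ns$, $T\ge\bar Sd$ and the logarithm in $\cM_d$ is bounded. This covers the example in Remark~2.

Part (b) shows that the logarithm is needed as well. Take $N$ even, $r_1=r_2=N$, $r_3=3$, $P=N^2$ and $T=\lceil N^{5/2}\rceil$. The network then has $d=8N^2$ parameters in place of $N^4$. Whenever $C\log(\bar SN)\le\log\bar K\le c\sqrt N$, Theorems~\ref{thm:main} and~\ref{thm:minimax} give the minimax rate
\[
\bar S\log(\bar K)\,\frac dT .
\]
A suitable $N$ exists for every pair with $\bar S\ge C$ and $\bar K\ge\bar S^{C'}$, where $C'$ is another absolute constant. On this range, no function of smaller order can replace $S\log(e+K)$ in Theorem~\ref{thm:main}.

\section{Conclusion and Discussion}

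A compact linear autoregressive network can be learned from a sample whose size is additive in the number of sequences and the number of lags. Low Tucker ranks alone do not give least squares this property, but a data-driven bound on the gain does. The worst-case cost of dependence is $S\log K$.

Three questions remain open. First, the GCT estimator is defined through non-convex problems, as the LTR estimator is, and we give no polynomial-time algorithm. Second, Theorems~\ref{thm:ltr} and~\ref{thm:fail} leave a gap when $P\gg N$ or the ranks grow. Third, our matching lower bound for the logarithm uses $r_1,r_2\asymp N$, and we do not know the exact dependence on $K$ for bounded ranks.

\appendix
\section{Technical Proofs}

\subsection{Proofs of Theorems}

The proofs rest on three lemmas, which are stated and proved in Section~\ref{sec:lemmas}. We write $\De=\W-\W_0$, $T'=T+P$ and
\[
Z=Z(\De)=\sum_{t=1}^T\|\De\bm x_t\|_2^2 .
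\]

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:ltr}]
Rescaling the data changes neither the estimators nor $S$ and $K$, so assume $\lambda_{\max}(\Sig)=1$. We work on the event of Lemma~\ref{lem:loss}, whose probability is at least $1-4e^{-2k}\ge1-e^{-k}$. We claim that, for an absolute constant $C_1\ge2$, every $\W\in\cT$ with $\cL(\W)\le\cL(\W_0)+1$ satisfies
\begin{equation}\label{eq:dich}
\|\De\|_\F\le\max\{C_1\cM_k,\ 100\|\De\|_\infty\}\sqrt{k/T}.
\end{equation}

Put $x=T\|\De\|_\F^2/k$ and $\rho=\min\{1,Pk/T\}$. We may assume $x>10^4\|\De\|_\infty^2$. Together with \eqref{eq:gain}, this gives $\|\De\|_\infty^2\le\rho x$. By \eqref{eq:L1} and \eqref{eq:L2},
\[
\frac{kx}{11S}\le Z\le Ck\log\Big(e+\frac{\rho x}{\mu_{\min}}\Big).
\]
Since $1/\mu_{\min}=K/S$, it follows that
\[
x/S\le C\log(e+K\rho)+C\log(1+x/S).
\]
The last term is at most $x/(2S)+C'$. Hence $x\lesssim\cM_k^2$, which proves \eqref{eq:dich}.

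Suppose $T>10^4Pk$. By \eqref{eq:gain}, $100\|\De\|_\infty\sqrt{k/T}<\|\De\|_\F$ for every $\De\ne\bm0$. Applying \eqref{eq:dich} to $\hW_{\textup{LTR}}$ proves Theorem~\ref{thm:ltr}.

For Theorem~\ref{thm:main}, let $D_*$ be the least power of two with $D_*\ge C_1\cM_k$. Then $\|\W_0\|_\infty\le1+\sqrt{\mu_{\max}}\le2\sqrt S\le D_*$. For $D\ge D_*$, the true weights are feasible and $\|\hW_D-\W_0\|_\infty\le2D$, so \eqref{eq:dich} gives
\[
\|\hW_D-\W_0\|_\F\le200D\sqrt{k/T}.
\]
Thus $D_*$ satisfies \eqref{eq:lepski}, and $\widehat D\le D_*$. Consequently
\[
\|\hW_{\widehat D}-\W_0\|_\F\le\|\hW_{\widehat D}-\hW_{D_*}\|_\F+\|\hW_{D_*}-\W_0\|_\F\le600D_*\sqrt{k/T}.
\]
Since $D_*\le2C_1\cM_k$, the proof is complete.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fail}]
We construct a point of $\cT$ whose loss is far below $\cL(\W_0)$, and then show that all such points have very large gain.

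Since $d\ge s(N+P)$, the definition of $g$ gives
\begin{equation}\label{eq:range}
g(N+P)\le T\le N\min\{N,P\}/g .
\end{equation}
In particular $N\ge g^2$ is large, $T'\le2T\le2N^2$ and $\gamma\ge N^{-2}$. Let $m=\lfloor N/2\rfloor$ and $\delta=m/(e^2T')\asymp N/T$. Then $\delta\le1$ and $28\le P\delta\le m$ when $g$ is large enough. Take the projection $\bm\Pi$ from Lemma~\ref{lem:filter}(a) and the polynomial $R$ from Lemma~\ref{lem:filter}(b).

Let $\bm\zeta=(\zeta_t)_{t=1-P}^T$ be any real vector with $\bm\Pi\bm\zeta=\bm0$, and let $\widehat\zeta(\omega)=\sum_t\zeta_te^{i\omega t}$. By Lemma~\ref{lem:filter}(a), $|\widehat\zeta(\omega)|^2\le T'e^{-2m}\|\bm\zeta\|_2^2$ for $|\omega|\le\delta$. Extend $\bm\zeta$ by zeros and apply Parseval's identity. This yields
\begin{equation}\label{eq:resid}
\sum_{t=1}^T(R(L)\zeta_t)^2\le\int|R(e^{i\omega})|^2|\widehat\zeta(\omega)|^2\le\big(e^{-cP\delta^2}+T'e^{-m}\big)\|\bm\zeta\|_2^2\le(1-c_1\gamma)\|\bm\zeta\|_2^2
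\end{equation}
for an absolute constant $c_1>0$. The last step uses $\min\{1,P\delta^2\}\asymp\gamma$ and $T'e^{-m}\le2N^4e^{-m}\gamma$.

Let $\bm E\in\R^{T'\times N}$ have rows $\bm e_t^\top$, $1-P\le t\le T$. The subspace
\[
\{\bm v\in\R^N:\ \bm\Pi\bm E\bm v=\bm0,\ \W_0^\top\bm v=\bm0\}
\]
has dimension at least $N-m-r_1\ge s$. Choose $\bm V\in\R^{N\times s}$ with orthonormal columns in this subspace, as a measurable function of $\bm\Pi\bm E$. Then $\bm V^\top\bm y_t=\bm V^\top\bm e_t$ for all $t$. Define
\[
\W^\sharp(z)=(1-R(z))\bm V\bm V^\top .
\]
Its Tucker ranks are at most $(s,s,1)$, so $\W^\sharp\in\cT$. Its residual at time $t$ is $(\bm I-\bm V\bm V^\top)\bm y_t+\bm VR(L)\bm V^\top\bm e_t$. Applying \eqref{eq:resid} to each column of $\bm{EV}$ gives
\[
\cL(\bm0)-\cL(\W^\sharp)\ge c_1\gamma\|\bm{EV}\|_\F^2-\sum_{t=1-P}^0\|\bm V^\top\bm e_t\|_2^2 .
\]

Given $\bm\Pi\bm E$, the columns of $\bm{EV}=(\bm I-\bm\Pi)\bm{EV}$ are independent $N(\bm0,\bm I-\bm\Pi)$ vectors. So $\|\bm{EV}\|_\F^2$ is $\chi^2_{s(T'-m)}$, and the last sum is stochastically dominated by $\chi^2_{sP}$. We have $T'-m\ge T/2$, $sT\ge gd$ and $sP\le d$. By the usual chi-square tail bounds, with probability at least $1-2e^{-2d}$, the first variable is at least $sT/4$ and the second is at most $Cd$. In that case
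\[
\cL(\bm0)-\cL(\W^\sharp)\ge c_1gd/4-Cd .
\]

Intersect with the event of Lemma~\ref{lem:loss} for $k=d$. The total failure probability is at most $6e^{-2d}\le e^{-d}$. Since $\mu_{\min}\ge1/4$, inequality \eqref{eq:L3} at $\W=\bm0$ gives
\[
\cL(\bm0)-\cL(\W_0)\le Cd+CT\|\W_0\|_\F^2 .
\]
By hypothesis, $T\|\W_0\|_\F^2\le cgd$. If this $c$ is small enough and $g$ is large enough, then
\[
\cL(\hW_{\textup{LTR}})\le\cL(\W^\sharp)+1\le\cL(\W_0)-c_1gd/8 .
\]
Now \eqref{eq:L2} forces $\log(e+4\|\hW_{\textup{LTR}}-\W_0\|_\infty^2)\gtrsim g$. The theorem follows from \eqref{eq:gain}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}(a)]
Split $\bm y_t$ into $\bm u_t\in\R^s$ and $\bm v_t\in\R^{N-s}$. Let $\bm u_t$ be standard Gaussian white noise, and let $\bm v_t=\bm B\bm u_{t-1}+\bm w_t$ with independent $\bm w_t\sim N(\bm0,\sigma^2\bm I)$. Take
\[
\sigma^2=\bar S/9,\qquad\bm B\in\{\pm\epsilon\}^{(N-s)\times s},\qquad\epsilon^2=\min\{\sigma^2/(8T),\,1/(4Ns)\}.
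\]
Then $\|\bm B\|_\op\le1/2$, so $S\le K\le9\sigma^2=\bar S$, and all these models are in the class.

Reveal the whole path of $\bm u$. Two matrices $\bm B$ that differ in one entry give laws with Kullback--Leibler divergence $2T'\epsilon^2/\sigma^2\le1/2$, and hence total variation distance at most $1/2$. By Assouad's lemma \citep[Chapter~2]{tsybakov2009}, for some $\bm B$ the expected fraction of wrongly estimated signs is at least $1/4$. This fraction is then at least $1/8$ with probability at least $1/8$. Each wrong sign contributes at least $\epsilon^2$ to the squared error.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}(b)]
We give one block of sequences a tall spectral peak, which hides whether a second block has a smaller peak.

\emph{Step 1: two scalar filters.} Put
\[
\ell=\log\bar K,\qquad\eta=e^{-\ell/10},\qquad m=\lfloor n/3\rfloor,\qquad\delta=\frac{m}{4e^2T'}\asymp\frac nT .
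\]
When the constant in the theorem is large enough, its hypotheses imply that $\ell$ is large and that
\[
\ell\le m\le n\le T,\qquad\eta\le T^{-4}\le\delta\le1/4,\qquad\delta\ell\le1 .
\]
In Lemma~\ref{lem:filter}(c), take $p=p_{\delta,\eta}$ and $q=p_{2\delta,\eta^2}$. Their degrees are $O(\ell T/n)$, and hence less than $P$. By the factorization \eqref{eq:FR}, there are real polynomials $a$ and $b$ of degree less than $P$, without zeros in the closed unit disc, such that $a(0)=b(0)=1$ and, on the unit circle,
\[
|a|^2=\sigma_a^2p,\qquad|b|^2=\sigma_b^2q,\qquad\log\sigma_a^2=-\int\log p,\qquad\log\sigma_b^2=-\int\log q .
\]
Since $\delta\ell\le1$, we have $1\le\sigma_a^2,\sigma_b^2\le C$. The coefficients $a_j$ of $a$ satisfy
\begin{equation}\label{eq:sep}
\sum_{j\ge1}a_j^2=\sigma_a^2\int p-1\ge\log\sigma_a^2+\log\int p\ge\frac\delta\pi\log\frac1{2\eta}-2\Big(\eta+\frac{2\delta}\pi\Big)\ge c\delta\ell .
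\end{equation}

\emph{Step 2: two families of models.} Let $\bm y_t$ consist of $\bm u_t\in\R^n$, $\bm v_t\in\R^n$ and $N-2n$ independent standard white noise coordinates, where
\[
b(L)\bm u_t\sim N(\bm0,\sigma_b^2\bm I)\ \text{ is white noise},\qquad\bm v_t=\bm B\bm u_{t-1}+\bm w_t ,
\]
and $\bm w$ is independent of $\bm u$. Under $H_0$, $\bm w_t$ is standard Gaussian white noise. Under $H_1$, $a(L)\bm w_t$ is $N(\bm0,\sigma_a^2\bm I)$ white noise. On the first $2n$ coordinates,
\[
\cA(z)=\begin{pmatrix}b(z)\bm I&\bm0\\\bm0&\tilde a(z)\bm I\end{pmatrix}\begin{pmatrix}\bm I&\bm0\\-z\bm B&\bm I\end{pmatrix},
\]
with $\tilde a=1$ under $H_0$ and $\tilde a=a$ under $H_1$. Conditions~\ref{c1} and~\ref{c2} hold, and the order is at most $P$. All lag matrices lie in the span of three matrices, so the Tucker ranks are at most $(2n,2n,3)$.

Under both hypotheses, draw $\bm B=\lambda\bm I+\bm B'$, where $\bm B'$ has independent $N(0,n^{-2})$ entries and $\lambda\ge8$. Call a model \emph{regular} if $\|\bm B'\|_\F\le4$. By Markov's inequality, this has probability at least $15/16$. A regular model has $S\le C\lambda^2$ and $\mu_{\min}\ge\eta^2/(C\lambda^2)$. Choose $\lambda^2$ to be a small constant multiple of $\bar S$. Then $S\le\bar S$ and $K\le\bar S^2\bar K^{1/5}\le\bar K$, so regular models are in the class.

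For $j\ge1$, the lower left block of the lag matrix $\bm A_{j+1}$ is zero under $H_0$ and equals $a_j\bm B$ under $H_1$. By \eqref{eq:sep}, the squared distance between the weights of any two regular models from different hypotheses is at least
\begin{equation}\label{eq:sep2}
\frac{\lambda^2n}{4}\sum_{j\ge1}a_j^2\gtrsim\frac{\bar S\ell n^2}{T}.
\end{equation}

\emph{Step 3: the two mixtures are close.} Take $\bm f_\omega$ and $\bm\Pi$ from Lemma~\ref{lem:filter}(a), and define
\[
\bm Q=\int q^{-1}\bm f_\omega\bm f_\omega^*,\qquad\bm H=\int(p^{-1}-1)\bm f_\omega\bm f_\omega^* .
\]
Let $\bm U\in\R^{T'\times n}$ have rows $\bm u_{t-1}^\top$, $1-P\le t\le T$. Its columns are independent $N(\bm0,\bm Q)$ vectors.

Reveal the whole path of $\bm u$, whose law is the same under both hypotheses, and integrate out $\bm B'$. Given $\bm u$, the $n$ coordinate paths of $\bm v_t-\lambda\bm u_{t-1}$ are independent and centered Gaussian. Their covariance is $\bm\Omega=\bm I+n^{-2}\bm U\bm U^\top$ under $H_0$ and $\bm\Omega+\bm H$ under $H_1$. The divergence of the second mixture from the first is therefore at most
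\[
\frac n2\,\E\big[\tr(\bm\Omega^{-1}\bm H)-\log\det(\bm I+\bm\Omega^{-1}\bm H)\big]\le\frac n2\,\E\tr(\bm\Omega^{-1}\bm H).
\]

For $|\omega|\le2\delta$ we have $p^{-1}\le\eta^{-1}\le2\eta/q$. Elsewhere $p^{-1}-1\le2\eta\le2\eta/q$. Hence $0\preceq\bm H\preceq2\eta\bm Q$. Also, $q^{-1}\le2$ for $|\omega|\ge4\delta$, and $q^{-1}\le\eta^{-2}$ everywhere. Lemma~\ref{lem:filter}(a) thus gives
\[
\tr((\bm I-\bm\Pi)\bm Q)\le2T'+\eta^{-2}T'e^{-2m}\le3T' .
\]
The same bound holds with $\bm\Pi$ replaced by the projection $\bm\Pi_1$ onto $m$ leading eigenvectors of $\bm Q$.

Let $\bm u'\sim N(\bm0,\bm Q)$ be independent of $\bm U$. Then
\[
\E\tr(\bm\Omega^{-1}\bm Q)=\E\,\bm u'^\top\bm\Omega^{-1}\bm u'=\E\min_{\bm\beta\in\R^n}\big\{\|\bm u'-\bm U\bm\beta\|_2^2+n^2\|\bm\beta\|_2^2\big\}.
\]
Choose $\bm\beta$ to be the minimum-norm solution of $\bm\Pi_1\bm U\bm\beta=\bm\Pi_1\bm u'$. After whitening, this is an $m\times n$ standard Gaussian linear system. The mean of an inverse Wishart matrix gives $\E\|\bm\beta\|_2^2=m/(n-m-1)\le1$. Moreover, $\bm\beta$ is independent of $(\bm I-\bm\Pi_1)(\bm U,\bm u')$, so
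\[
\E\|\bm u'-\bm U\bm\beta\|_2^2=(1+\E\|\bm\beta\|_2^2)\tr((\bm I-\bm\Pi_1)\bm Q)\le6T' .
\]
The divergence is thus at most $n\eta(6T'+n^2)\le13/T$. By Pinsker's inequality, the total variation distance is at most $1/4$.

\emph{Step 4: conclusion.} Suppose that, in every regular model, an estimator has error less than half the distance between the two regular families with probability greater than $7/8$. Choosing the nearer family gives a test whose two error probabilities sum to at most $2(1/8+1/16)<3/4$. This contradicts Step~3. The result follows from \eqref{eq:sep2}.
\end{proof}

\subsection{Three Auxiliary Lemmas}\label{sec:lemmas}

The first lemma replaces covering numbers by a count of monomials. Bounding a supremum through high moments and the dimension of a polynomial space is an idea of \citet{barvinok2002}. \citet{zhang2025} use the related tool of norming sets for sketching. Part (b) applies the count to an exponential moment.

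\begin{lemma}[Random polynomials]\label{lem:poly}
Let $\xi_\theta$ be a polynomial of degree at most $8$ in $\theta\in\R^d$, whose random coefficients have moments of all orders. Let $\Theta\subset\R^d$ be deterministic, and let $k\ge d$ be an integer.

(a) Suppose that $\E\cosh(\xi_\theta/\tau_\theta)\le e^k$ for $\theta\in\Theta$, with deterministic $\tau_\theta>0$. Then, with probability at least $1-e^{-2k}$, we have $|\xi_\theta|\le45k\tau_\theta$ for all $\theta\in\Theta$.

(b) Suppose that $\E e^{\xi_\theta}\le1$ for $\theta\in\Theta$, and that $\sup_\Theta|\xi_\theta|\le q$ on an event $\mathcal E$, where $q$ is a positive integer. Then for $u>0$, on $\mathcal E$ minus an event of probability at most $e^{-u}$,
\[
\sup_{\theta\in\Theta}\xi_\theta\le2k\log\big(e(1+8q/k)\big)+2u .
\]
\end{lemma}

\begin{proof}
Let $G_\theta$ be a polynomial of degree at most $8q$ in $\theta$, with square-integrable coefficient vector $\bm\phi$. The length of $\bm\phi$ is $\binom{d+8q}{d}\le(e(1+8q/k))^k$. Put $\bm J=\E\bm\phi\bm\phi^\top$, with pseudoinverse $\bm J^+$. Almost surely $\bm\phi$ lies in the range of $\bm J$. The Cauchy--Schwarz inequality then gives $G_\theta^2\le(\bm\phi^\top\bm J^+\bm\phi)\,\E G_\theta^2$ for all $\theta$. Since $\E\bm\phi^\top\bm J^+\bm\phi=\operatorname{rank}\bm J$, Markov's inequality shows that, with probability at least $1-e^{-u}$,
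\begin{equation}\label{eq:count}
G_\theta^2\le e^u\big(e(1+8q/k)\big)^k\,\E G_\theta^2\quad\text{for all }\theta .
\end{equation}

For (a), take $G_\theta=\xi_\theta^k$, $q=k$ and $u=2k$. We have $\E\xi_\theta^{2k}\le(2k)!\,\tau_\theta^{2k}e^k$. So \eqref{eq:count} gives $|\xi_\theta|\le6e^2k\tau_\theta\le45k\tau_\theta$.

For (b), take $G_\theta=(1+\xi_\theta/(2q))^q\,1_{\mathcal E}$. For $\theta\in\Theta$ we have $G_\theta^2\le e^{\xi_\theta}$, so $\E G_\theta^2\le1$. On $\mathcal E$ we also have $G_\theta^2\ge e^{\xi_\theta/2}$ whenever $\xi_\theta\ge0$. Now take logarithms in \eqref{eq:count}.
\end{proof}

The second lemma takes the place of restricted strong convexity. Its proof offsets the noise term by the quadratic term of the loss, as in \citet{ziemann2022}.

\begin{lemma}[Excess loss]\label{lem:loss}
Assume Conditions~\ref{c1} and~\ref{c2} with $\lambda_{\max}(\Sig)=1$, and let $k\ge d$ be an integer. With probability at least $1-4e^{-2k}$, all $\W\in\cT$ satisfy
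\begin{align}
SZ&\ge\tfrac12T\|\De\|_\F^2-4050k\|\De\|_\infty^2,\label{eq:L1}\\
\cL(\W)-\cL(\W_0)&\ge\tfrac14Z-Ck\log\big(e+\|\De\|_\infty^2/\mu_{\min}\big),\label{eq:L2}\\
\cL(\W)-\cL(\W_0)&\le Ck+C\big(T\|\De\|_\F^2+k\|\De\|_\infty^2\big)/\mu_{\min}.\label{eq:L3}
\end{align}
\end{lemma}

\begin{proof}
We may assume $\De\ne\bm0$. Let $M=\sum_{t=1}^T\langle\bm e_t,\De\bm x_t\rangle$, so that $\cL(\W)-\cL(\W_0)=Z-2M$. Both $Z$ and $M$ are polynomials of degree at most $8$ in the $d$ Tucker parameters.

Stack $\bm y_{1-P},\dots,\bm y_{T-1}$ into a Gaussian vector $\bm y$ with covariance $\bm\Gamma$. The spectral density $\cA^{-1}\Sig(\cA^{-1})^*$ has its eigenvalues in $[1/S,1/\mu_{\min}]$, and hence so does $\bm\Gamma$ \citep[Proposition~2.3]{basu2015}. We have $Z=\|\bm T_{\De}\bm y\|_2^2$, where $\bm T_{\De}$ is a block Toeplitz matrix. Each of its $T$ block rows contains every lag matrix of $\De$ once, and it is a submatrix of the convolution operator with symbol $\De(z)$. Therefore
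\[
\|\bm T_{\De}\|_\F^2=T\|\De\|_\F^2,\qquad\|\bm T_{\De}\|_\op\le\|\De\|_\infty .
\]

\emph{Step 1: the quadratic term.} Let $Y=\|\bm F\bm g+\bm b\|_2^2$, where $\bm g$ is standard Gaussian, $\bm F$ and $\bm b$ are deterministic, and $\|\bm F\|_\op\le f$. In one dimension,
\[
\log\E e^{\lambda(\sigma g+b)^2}=-\tfrac12\log(1-2\lambda\sigma^2)+\frac{\lambda b^2}{1-2\lambda\sigma^2}.
\]
Summing over the singular directions of $\bm F$ gives
\begin{equation}\label{eq:mgf}
\log\E e^{\lambda(Y-\E Y)}\le4\lambda^2f^2\,\E Y\qquad\text{for }|\lambda|\le1/(4f^2).
\end{equation}
Suppose that $\bm F$ and $\bm b$ are polynomials of degree at most four in $\theta$, and let $f>0$ depend on $\theta$. Apply Lemma~\ref{lem:poly}(a) to $Y-\E Y$ with $\tau=\max\{4f^2,2f\sqrt{\E Y/k}\}$. With probability at least $1-e^{-2k}$, for all $\theta$,
\begin{equation}\label{eq:iso}
|Y-\E Y|\le\max\{180kf^2,\,90f\sqrt{k\,\E Y}\}\le\tfrac12\E Y+4050kf^2 .
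\end{equation}

We use \eqref{eq:iso} twice. First, $\bm y$ has the law of $S^{-1/2}\bm g+\bm y'$, where $\bm y'\sim N(\bm0,\bm\Gamma-\bm I/S)$ is independent of $\bm g$. Condition on $\bm y'$ and take
\[
\bm F=S^{-1/2}\bm T_{\De},\qquad\bm b=\bm T_{\De}\bm y',\qquad f^2=\|\De\|_\infty^2/S .
\]
The conditional mean of $Z$ is at least $T\|\De\|_\F^2/S$, and \eqref{eq:L1} follows.

Second, take $\bm F=\bm T_{\De}\bm\Gamma^{1/2}$, $\bm b=\bm0$ and $f^2=\|\De\|_\infty^2/\mu_{\min}$. We keep this $f$ for the rest of the proof, and define the deterministic quantity $h=\E Z/k+f^2$. Then \eqref{eq:iso} gives
\begin{equation}\label{eq:h}
Z\le Ckh,\qquad h\le2Z/k+Cf^2 .
\end{equation}

\emph{Step 2: a crude bound on the noise term.} Conditioning successively on the past gives
\begin{equation}\label{eq:mart}
\E\exp(\lambda M-\lambda^2Z/2)\le1\qquad\text{for all }\lambda\in\R .
\end{equation}
By the Cauchy--Schwarz inequality, $\E e^{\lambda M}\le(\E e^{2\lambda^2Z})^{1/2}$. For $\lambda^2=1/(8h)$, inequality \eqref{eq:mgf} gives $\E e^{2\lambda^2Z}\le\exp(\E Z/(2h))\le e^{k/2}$. By Lemma~\ref{lem:poly}(a), $|M|\le45k\sqrt{8h}$ on all of $\cT$ with probability at least $1-e^{-2k}$.

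Let $\mathcal E$ be the intersection of the three events obtained so far. On $\mathcal E$,
\begin{equation}\label{eq:crude}
Z+|M|\le Ck(1+h)\quad\text{for all }\W\in\cT .
\end{equation}
Since $\E Z\le T\|\De\|_\F^2/\mu_{\min}$, this proves \eqref{eq:L3}.

\emph{Step 3: from $h$ to $\log h$.} Let $\xi=M/2-Z/8$. By \eqref{eq:mart}, $\E e^\xi\le1$. For each integer $j\ge1$, apply Lemma~\ref{lem:poly}(b) to the set $\{\theta:1+h\le2^j\}$, with $u=2k+j$ and with $q=\lceil Ck2^j\rceil$ supplied by \eqref{eq:crude}. It gives $\xi\le Ckj$ on that set. The exceptional probabilities sum to at most $e^{-2k}$. On the rest of $\mathcal E$, by \eqref{eq:h}, every $\W\in\cT$ satisfies
\[
4\xi\le Ck\log(e+h)\le Ck\log(e+f^2)+Ck\log(1+2Z/k)\le C'k\log(e+f^2)+Z/4 .
\]
Since $Z-2M=Z/2-4\xi$, this proves \eqref{eq:L2}.
\end{proof}

The last lemma collects elementary constructions from approximation theory. We use the Fej\'er--Riesz theorem in the following form. Let $p$ be a strictly positive even trigonometric polynomial. Then there is a real polynomial $a$ of no larger degree, without zeros in $|z|\le1$, such that
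\begin{equation}\label{eq:FR}
a(0)=1,\qquad|a(e^{i\omega})|^2=p(\omega)\exp\Big(-\int\log p\Big).
\end{equation}
The normalizing factor comes from the mean value property of $\log|a|$.

\begin{lemma}[Narrow-band filters]\label{lem:filter}
\leavevmode

(a) Let $1\le m\le T'$ and $\bm f_\omega=(e^{i\omega t})_{t=1-P}^T$. There is a real orthogonal projection $\bm\Pi$ of rank $m$ such that $\|(\bm I-\bm\Pi)\bm f_\omega\|_2^2\le T'e^{-2m}$ for $|\omega|\le m/(e^2T')$.

(b) Let $0<\delta\le1$ and $P\delta\ge28$. There is a real polynomial $R$ of degree at most $P$ with $R(0)=1$, such that $|R(e^{i\omega})|^2\le e^{P\delta}$ for all $\omega$, and $|R(e^{i\omega})|^2\le e^{-cP\delta^2}$ for $\delta\le|\omega|\le\pi$.

(c) Let $0<\eta\le\delta\le1/2$. There is an even trigonometric polynomial $p_{\delta,\eta}$ of degree at most $C\delta^{-1}\log(1/\eta)$, with values in $[\eta,1]$, that is at most $2\eta$ for $|\omega|\le\delta$ and at least $1-\eta$ for $2\delta\le|\omega|\le\pi$.
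\end{lemma}

\begin{proof}
(a) Project onto the polynomials in $t$ of degree less than $m$. The Taylor remainder of $e^{i\omega t}$ has modulus at most $|\omega t|^m/m!\le(e|\omega|T'/m)^m\le e^{-m}$.

For the other two parts, consider the rescaled Fej\'er kernel
\[
\Phi(\omega)=\Big|\frac1\nu\sum_{t=0}^{\nu-1}e^{i\omega t}\Big|^2\le\min\Big\{1,\frac1{\nu^2\sin^2(\omega/2)}\Big\}.
\]
We have $\int\Phi=1/\nu$. Also $\int\Phi^j\ge1/(j\nu)$, because $\Phi^j$ is the squared modulus of a polynomial with at most $j\nu$ coefficients that sum to one.

(b) Take $\nu=\lceil4\pi/\delta\rceil\le14/\delta$, so that $\nu\sin(\delta/2)\ge4$. Set
\[
p(\omega)=1+\Phi(\omega)^2\Big(1-\frac{\sin^2(\omega/2)}{\sin^2(\delta/2)}\Big).
\]
This has degree less than $2\nu$. It is at most $2$ everywhere and at most $1$ for $\delta\le|\omega|\le\pi$. Moreover,
\[
p\ge1+\Phi^2-\Phi/16\ge(1+\Phi^2)(1-\Phi/16)>0 .
\]
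It follows that $\int\log p\ge(\log2)\int\Phi^2-\frac18\int\Phi\ge1/(5\nu)$. Let $a$ be given by \eqref{eq:FR}, and put $R=a^j$ with $j=\lfloor P/(2\nu)\rfloor\ge P\delta/56$. Then $|R|^2\le2^j\le e^{P\delta}$ on the circle. For $\delta\le|\omega|\le\pi$, we have $|R|^2\le e^{-j/(5\nu)}\le e^{-cP\delta^2}$.

(c) Take $\nu=\lceil2e\pi/\delta\rceil$ and $j=\lceil\log(\nu/\eta)\rceil\le C\log(1/\eta)$. Then $\Phi\le e^{-2}$ for $\delta/2\le|\omega|\le\pi$. The probability kernel $\Phi^j/\int\Phi^j$ therefore puts mass at most $j\nu e^{-2j}\le\eta$ on that set. Let $\varphi$ be its convolution on the circle with the indicator of $\{3\delta/2\le|\omega|\le\pi\}$. Then $p_{\delta,\eta}=\eta+(1-\eta)\varphi$ has the required properties.
\end{proof}

\end{document}
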